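# Spectral Upper and Lower Bounds for the Entropy Rate of Binary Hidden Ferromagnetic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary zero-field Ising ferromagnet on $\mathbb Z^d$ is observed through a binary symmetric channel with error probability $\varepsilon$. The symmetric binary hidden Markov process with transition probability at most $1/2$ is the simplest example. We prove that if the output has a spectral density $f$, its entropy rate $h$ satisfies
$$\tfrac12\Big(1-\exp\int\ln f\Big)\le \ln2-h\le\kappa\int f\ln f .$$
Here $\kappa\le2\ln2$ depends only on $\varepsilon$ and tends to the optimal value $1/2$ as $\varepsilon\to1/2$. No mixing or high-temperature condition is needed. Under a regularity condition on the pair correlation, we determine $\ln 2-h$ up to constant factors and, at high noise, bound the relative error of its approximating sequence. For the critical nearest-neighbour Ising model in the plane, $\ln2-h\sim c\,(1-2\varepsilon)^{16/7}$. In dimensions two, three and four, the entropy rate of the noisy critical model is not analytic at $\varepsilon=1/2$.

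**Key words** hidden Markov process; hidden Markov field; entropy rate; upper and lower bounds; Ising model

## Introduction

The entropy rate of a Markov source has a closed form, and that of a Gaussian source is an integral of its spectrum. No comparable formula is known for a hidden Markov source [1], so its entropy rate is enclosed between upper and lower bounds. Chen, Li and Zhou [2] did this for a symmetric binary chain in binary symmetric noise. They assumed that the filtering maps contract and obtained bounds with a geometrically small gap. Such arguments need the filter to forget quickly. They give little information when the source has long memory and each observation is weak.

For finite chains, geometric convergence was proved under other hypotheses by Birch [3] and Travers [4]. Han and Marcus [5] proved analyticity under positivity assumptions, and the high-noise expansion is studied in [6]. Lower bounds in terms of erased versions of the source appear in [7]. For fields, Marcus and Pavlov [8] gave rapidly converging bounds for noiseless Markov fields with strong spatial mixing. Rebeschini and van Handel [9] studied conditional mixing of hidden fields, and Zhang and Gopalakrishnan [10] proved decay of conditional mutual information at high temperature or weak noise. On trees, Evans, Kenyon, Peres and Schulman [11] showed that pair correlations control the information about a spin.

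In this paper we bound the entropy rate of every stationary zero-field ferromagnetic source, observed in noise, by its pair correlation alone. The upper bound on the entropy is classical linear prediction. The lower bound is the new part, and it is false for general binary sources. We then estimate the error of the approximating sequence and find the high-noise behaviour of critical Ising fields.

The proof combines the correlation inequality of Ding, Song and Sun [12] with conditioning on a random set of sites [13]. The comparison of a mean conditional covariance with a linear estimator follows Eldan, and El Alaoui and Montanari [14]. Bauerschmidt and Dagallier [15] used [12] along a related decomposition to prove log-Sobolev inequalities. The planar length scale found below is known for the Ising model in an independent random field [16, 17], and our last step uses the polynomial chaos method of [16].

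## Basic concepts

We use the symbols $\pm1$ and natural logarithms. Call a finite family of $\pm1$ variables *ferromagnetic* if its law is a limit of marginals of finite Ising laws
$$P(\sigma)\propto\exp\sum_{u<v}J_{uv}\sigma_u\sigma_v,\qquad J_{uv}\ge0 .$$
A *ferromagnetic source* is a stationary field $X=(X_x)_{x\in\mathbb Z^d}$ whose finite subfamilies are all ferromagnetic. The free-boundary Gibbs state of any translation-invariant ferromagnetic pair interaction in zero field is an example. So is the symmetric Markov chain with transition probability $\pi\le1/2$.

Let $Z_x=X_xE_x$, where the $E_x$ are independent signs, independent of $X$, with $P(E_x=-1)=\varepsilon\in[0,1/2)$. Put
$$\theta=1-2\varepsilon,\qquad t=\theta^2,\qquad G(x)=\mathbb E X_0X_x .$$
The output $Z$ is again ferromagnetic: attach to each spin a new spin, with a coupling $J$ such that $\tanh J=\theta$.

Let $|x|$ be the maximum norm and $\mathcal P$ the set of sites preceding $0$ in lexicographic order. The approximating sequences are
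$$H^{(n)}=H\big(Z_0\mid Z_x:\ x\in\mathcal P,\ |x|\le n\big),\qquad \bar H^{(n)}=n^{-d}H\big(Z_{\{1,\dots,n\}^d}\big).$$
Both converge to the entropy rate $h=H(Z_0\mid Z_{\mathcal P})$, and the chain rule gives $h\le H^{(n)}\le\bar H^{(n)}$. We work with the *redundancy* $R=\ln2-h$.

A sign with mean $m$ has entropy $\ln2-\varphi(m)$, where
$$\varphi(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad \varphi''(m)=\frac1{1-m^2}.$$
Define
$$\kappa_0=\varphi(\theta)/t,\qquad \kappa=(1+t)\kappa_0 .$$
Then $1/2\le\kappa_0\le\ln2$, and both constants tend to $1/2$ as $\theta\to0$. Every conditional mean of $Z_i$ given other outputs lies in $[-\theta,\theta]$, and on this interval
$$\tfrac12m^2\le\varphi(m)\le\kappa_0m^2. \tag{1}$$

**Conditional covariances.** Put $A_{ij}=\mathbb EZ_iZ_j=t\,\mathbb EX_iX_j$ for $i\ne j$, and $A_{ii}=0$. For a finite set $S$, a subscript $S$ denotes conditioning on $Z_S$.

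We use the following theorem of Ding, Song and Sun [12]. In a finite Ising ferromagnet, let $\langle\cdot\rangle_a$ denote expectation in the external field $a$. Suppose that $a_v\in[-\infty,\infty]$ and $b_v\in[0,\infty]$ are not both infinite at any site $v$. Then
$$\langle\sigma_i\rangle_{a+b}-\langle\sigma_i\rangle_{a-b}\le\langle\sigma_i\rangle_{b}-\langle\sigma_i\rangle_{-b}.$$

Take $a=\pm\infty$ on $S$ and $b=\infty$ at $j$, with both zero elsewhere. The right side is $2A_{ij}$. The left side is $2\operatorname{Cov}_S(Z_i,Z_j)/\operatorname{Var}_S(Z_j)$, which is nonnegative by the FKG inequality. Hence, for distinct $i,j\notin S$,
$$0\le\operatorname{Cov}_S(Z_i,Z_j)\le A_{ij}\operatorname{Var}_S(Z_j)\quad\text{almost surely}. \tag{2}$$
This inequality passes to limits of laws, so it holds for every ferromagnetic family.

Since $Z_k$ takes two values, we have, with the convention $0/0=0$,
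$$\mathbb E_{S\cup k}Z_i-\mathbb E_SZ_i=\frac{\operatorname{Cov}_S(Z_i,Z_k)}{\operatorname{Var}_S(Z_k)}\,(Z_k-\mathbb E_SZ_k).$$
Taking $k=j$, squaring and using (2) gives
$$\mathbb E(\mathbb E_{S\cup j}Z_i)^2-\mathbb E(\mathbb E_SZ_i)^2\le A_{ij}\,\mathbb E\operatorname{Cov}_S(Z_i,Z_j). \tag{3}$$
For distinct $i,j,k\notin S$, the same identity gives
$$\mathbb E\operatorname{Cov}_S(Z_i,Z_j)-\mathbb E\operatorname{Cov}_{S\cup k}(Z_i,Z_j)
=\mathbb E\,\frac{\operatorname{Cov}_S(Z_i,Z_k)\operatorname{Cov}_S(Z_j,Z_k)}{\operatorname{Var}_S(Z_k)}\ge0. \tag{4}$$
Finally, the mutual information of two signs is at most their Pearson divergence from independence, which is their squared correlation coefficient. Applying (2) in both orders yields
$$I(Z_i;Z_j\mid Z_S)\le A_{ij}^2. \tag{5}$$

**Random conditioning.** Fix a finite set $V$ and index all matrices by $V$. Let $\Gamma=I+A$ be the covariance matrix of $Z_V$, and let $D_V=|V|\ln2-H(Z_V)$.

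Let $S$ contain each site of $V$ with probability $p$, independently of the other sites and of $Z$. Define
$$m_i=\mathbb E_{S\setminus i}Z_i,\qquad q_i(p)=\mathbb Em_i^2,\qquad c_{ij}(p)=\mathbb E\operatorname{Cov}_{S\setminus\{i,j\}}(Z_i,Z_j)\quad(i\ne j).$$
The outer expectations include the choice of $S$. Put $c_{ii}=0$ and
$$C=(c_{ij}),\qquad Q=\operatorname{diag}(q_i),\qquad q=\sum_iq_i,\qquad u=\sum_{i,j}A_{ij}c_{ij}.$$
By (2) and (4), $0\le c_{ij}\le A_{ij}$, and both $c_{ij}$ and $u$ are nonincreasing in $p$.

Every set function $F$ satisfies
$$\frac{d}{dp}\mathbb EF(S)=\sum_j\mathbb E\,[F(S\cup j)-F(S\setminus j)].$$
Apply this to $H(Z_S)$, and then to $q_i$, using (3) and $q_i(0)=0$. We get
$$D_V=\int_0^1\sum_i\mathbb E\varphi(m_i)\,dp,\qquad q(p)\le\int_0^pu(s)\,ds. \tag{6}$$
Together with (1), this gives
$$D_V\le\kappa_0\int_0^1(1-p)\,u(p)\,dp. \tag{7}$$

## Upper and lower bounds for the entropy rate of binary hidden ferromagnetic sources

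### Bounds from the spectrum

So far $C$ has been bounded entry by entry. We now bound it in the positive semidefinite order $\preceq$.

Let $0<p<1$. The estimator $\mathbb E_SZ$ of $Z=Z_V$ has error covariance
$$(1-p)(I-Q)+(1-p)^2C,$$
because its error vanishes on $S$. Put $Y_i=Z_i1_{\{i\in S\}}$. Then $\mathbb EZY^{\mathsf T}=p\Gamma$ and $\mathbb EYY^{\mathsf T}=p(I+pA)$. The last matrix is invertible, since $A\succeq-I$. The linear estimator $\Gamma(I+pA)^{-1}Y$ therefore has error covariance
$$\Gamma-p\Gamma(I+pA)^{-1}\Gamma=(1-p)I+(1-p)^2A(I+pA)^{-1}.$$
The conditional mean has the smallest error covariance among all functions of $(S,Z_S)$. Hence
$$C\preceq A(I+pA)^{-1}+\frac{Q}{1-p}. \tag{8}$$

The matrix $A+tI$ is $t$ times the covariance matrix of $X_V$, so it is positive semidefinite. We may multiply (8) by it and take traces. Put
$$w(p)=\operatorname{tr}A^2(I+pA)^{-1}\ge0 .$$
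Both $A$ and $C$ have zero diagonal, and in particular $\operatorname{tr}A(I+pA)^{-1}=-pw$. We obtain
$$u\le(1-tp)\,w+\frac{tq}{1-p}.$$
By (6), it follows that
$$(1-p)u(p)-t\int_0^pu(s)\,ds\le(1-p)w(p).$$

Integrate over $[0,p_0]$, where $p_0=1/(1+t)$, and multiply by $1+t$. The result is
$$\int_0^1k(p)u(p)\,dp\le(1+t)\int_0^1(1-p)w(p)\,dp,\qquad k(p)=\big(1-(1-t^2)p\big)1_{\{p\le p_0\}} .$$
The function $k(p)-(1-p)$ has integral zero. It is nonnegative up to $p_0$ and nonpositive afterwards. Since $u$ is nonincreasing, $\int(1-p)u\le\int ku$.

For each eigenvalue $\alpha\ge-1$ of $A$,
$$\int_0^1\frac{(1-p)\alpha^2}{1+p\alpha}\,dp=(1+\alpha)\ln(1+\alpha)-\alpha .$$
Summing over the eigenvalues gives $\int(1-p)w=\operatorname{tr}(\Gamma\ln\Gamma)$. Thus (7) becomes
$$D_V\le\kappa\operatorname{tr}(\Gamma\ln\Gamma). \tag{9}$$
Stationarity has not been used up to this point.

Now suppose that $Z$ has a spectral density $f$, so that $\mathbb EZ_0Z_x=\int e^{ix\cdot\omega}f(\omega)$. Spectral integrals are taken over the torus with total mass one. Let $v_l$ be an orthonormal eigenbasis of $\Gamma$, with Fourier transforms $\hat v_l$. The eigenvalues of $\Gamma$ are $\int f|\hat v_l|^2$. Also $\int|\hat v_l|^2=1$, and $\sum_l|\hat v_l|^2=|V|$ pointwise. Jensen's inequality gives
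$$\operatorname{tr}(\Gamma\ln\Gamma)\le|V|\int f\ln f .$$
Letting $V$ run through cubes in (9), we find $R\le\kappa\int f\ln f$.

For the other direction, let $m=\mathbb E[Z_0\mid Z_{\mathcal P}]$, so that $R=\mathbb E\varphi(m)$. By the Szegő–Kolmogorov theorem, extended to lattices in [18], the best linear predictor from $Z_{\mathcal P}$ has mean square error $\Delta=\exp\int\ln f$. Hence $\mathbb Em^2\ge1-\Delta$. The function $y\mapsto\varphi(\sqrt y)$ is convex and increasing, so $R\ge\varphi(\sqrt{1-\Delta})$. We have proved the main result.

**Theorem 1.** *For every finite ferromagnetic family and every $\varepsilon\in[0,1/2)$,*
$$H(Z_V)\ge|V|\ln2-\kappa\operatorname{tr}(\Gamma\ln\Gamma).$$
*For every ferromagnetic source whose output has a spectral density $f$,*
$$\ln2-\kappa\int f\ln f\ \le\ h\ \le\ \ln2-\varphi\Big(\sqrt{1-e^{\int\ln f}}\Big). \tag{10}$$

The constant $\kappa$ cannot be replaced by a number below $1/2$, because any two sites give $D_V=\frac12\operatorname{tr}(\Gamma\ln\Gamma)$. Some hypothesis on the source is also necessary. Fair signs that are pairwise independent but not independent have $\Gamma=I$ and $D_V>0$.

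If $M=\|f\|_\infty$ is finite, the two bounds on $R$ differ by a factor of at most $5(1+\ln M)$. Indeed, comparing derivatives gives
$$y\ln y-y+1\le(1+\ln M)(y-1-\ln y)\qquad(0<y\le M).$$
Since $\int f=1$ and $\int f\ln f\le\ln M$, it follows that
$$\int f\ln f\le(1+\ln M)\min(1,-\ln\Delta)\le(1+\ln M)\,\frac{1-\Delta}{1-e^{-1}} .$$

For the chain of [2], both bounds are elementary. Put $\lambda=1-2\pi\in[0,1)$. Then
$$f=\Delta\,\frac{|1-\mu e^{i\omega}|^2}{|1-\lambda e^{i\omega}|^2},$$
where $\Delta$ is the larger root of $y^2-(1+(1-2t)\lambda^2)y+(1-t)^2\lambda^2$, and $\mu=(1-t)\lambda/\Delta$. The Fourier series of $\ln f$ gives
$$\int f\ln f=\ln\Delta+2t\ln\frac{1-\lambda\mu}{1-\lambda^2}.$$

### The error of the approximating sequence

To treat finite windows we need bounds that separate near pairs from distant ones. Define
$$\chi(r)=\sum_{0<|x|\le r}G(x),\qquad B(r)=\sum_{0<|x|\le r}G(x)^2,\qquad g(r)=\sup_{|x|>r}G(x),$$
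$$T(r)=2t\sum_{k\ge0}g(2^kr)\,\ln\big(1+t\chi(2^{k+1}r)\big).$$
For a cube $V$ and $x\ne0$, put
$$\gamma_V(x)=\frac1{|V|}\sum_{\substack{i,j\in V\\ j-i=x}}\int_0^1(1-p)\,c_{ij}(p)\,dp .$$
Since $c_{ij}\le A_{ij}$, we have $0\le\gamma_V(x)\le\frac12tG(x)$.

Evaluate (8) on the constant vector. The eigenvalues of $A(I+pA)^{-1}$ are at most $1/p$, and $q_i\le1$. Hence
$$\frac{1-p}{|V|}\sum_{i,j}c_{ij}(p)\le\frac1p .$$
The same sum restricted to $|i-j|\le r$ is also at most $t\chi(r)$. Now use $\min(y,1/p)\le2y/(1+py)$ and integrate in $p$:
$$\sum_{0<|x|\le r}\gamma_V(x)\le2\ln\big(1+t\chi(r)\big).$$
Thus conditioning replaces the sum of the correlations by its logarithm. Apply the pointwise bound for $|x|\le r$, and the last bound on each shell $2^kr<|x|\le2^{k+1}r$. This gives
$$\sum_{0<|x|\le r}tG(x)\gamma_V(x)\le\tfrac12t^2B(r),\qquad \sum_{|x|>r}tG(x)\gamma_V(x)\le T(r). \tag{11}$$
By (7), $D_V/|V|\le\kappa_0\sum_{x\neq 0}tG(x)\gamma_V(x)$. Letting $V$ grow, we get
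$$R\le\kappa_0\big(\tfrac12t^2B(r)+T(r)\big),\qquad R\le\tfrac12\kappa_0t^2B(\infty). \tag{12}$$

For a lower bound, use the predictor $W=\sum_{x\in\mathcal P,\,|x|\le r}G(x)Z_x$. It satisfies $\mathbb EZ_0W=\frac12tB(r)$. Bounding a covariance matrix by its largest row sum gives $\mathbb EW^2\le\frac12B(r)(1+t\chi(2r))$. For $m=\mathbb E[Z_0\mid Z_{\mathcal P}]$, the Cauchy–Schwarz inequality gives $(\mathbb EZ_0W)^2\le\mathbb Em^2\,\mathbb EW^2$. By (1),
$$R\ge\frac{t^2B(r)}{4\,(1+t\chi(2r))}. \tag{13}$$

Next, reveal the sites of $\mathcal P$ one at a time, in order of distance, and apply (5) to each term of the chain rule:
$$\ln2-H^{(n)}\le\tfrac12t^2B(n),\qquad H^{(n)}-h\le\tfrac12t^2\sum_{|x|>n}G(x)^2. \tag{14}$$

The second estimate is useless when $B(\infty)=\infty$. To cover that case, assume $t<1$ and cut $V$ by a grid of cubes of side $n$. Let $V_i$ be the piece containing $i$, and put $m_i'=\mathbb E_{(S\cap V_i)\setminus i}Z_i$. Applying (6) to $V$ and to each piece gives
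$$\sum_{\text{pieces }V'}H(Z_{V'})-H(Z_V)=\int_0^1\sum_i\mathbb E\big[\varphi(m_i)-\varphi(m_i')\big]\,dp .$$
Here $m_i'$ is a conditional expectation of $m_i$, and $\varphi''\le1/(1-t)$ on $[-\theta,\theta]$. So each summand is at most
$$\frac{\mathbb E\,[m_i^2-m_i'^2]}{2(1-t)} .$$

Keep the density of $S$ equal to $p$ inside $V_i$, and raise its density $s$ outside $V_i$ from $0$ to $p$. By (3), the derivative of the second moment is bounded by a sum of mean conditional covariances. By (4), these can only increase if the density inside $V_i$ is lowered to $s$. Therefore
$$\mathbb E\,[m_i^2-m_i'^2]\le\int_0^p\sum_{j\in V\setminus V_i}A_{ij}\,c_{ij}(s)\,ds .$$

Average over the $n^d$ positions of the grid. A pair $i,j$ is separated with probability at most $\min(1,d|i-j|/n)$. Divide by $|V|$, apply (11), and let $V$ grow. We obtain
$$\bar H^{(n)}-h\le\frac1{2(1-t)}\Big(\frac{dr}{2n}\,t^2B(r)+T(r)\Big). \tag{15}$$

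**Theorem 2.** *For every ferromagnetic source and all integers $n,r\ge1$, the bounds (12), (13) and (14) hold, and (15) holds if $\varepsilon>0$. In particular,*
$$\lim_{\theta\to0}\frac{\ln2-h}{\theta^4}=\frac14\sum_{x\ne0}G(x)^2,$$
*whether the sum is finite or infinite.*

The limit follows from the second bound in (12) and from (13), by letting first $t\to0$ and then $r\to\infty$. For the chain of [2], (14) reads $H^{(n)}-h\le t^2\lambda^{2n+2}/(1-\lambda^2)$, with no contraction hypothesis.

### When the bounds match

Call the source *regular* if there are constants $K,a>0$ such that
$$g(s)\le K\Big(\frac rs\Big)^a\,\frac{\chi(r)}{r^d}\qquad\text{for all integers }1\le r\le s. \tag{16}$$
This holds, for example, if $G(x)\asymp|x|^{-a}$. Let $\xi$ be the least integer $r\ge1$ with $t\chi(r)\ge1$, and put $\xi=\infty$ if there is none. In the following derivation, implied constants depend only on $d,K,a$.

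If $\xi=\infty$, then (12) and (13) give $R\asymp t^2B(\infty)$ at once. Suppose that $\xi<\infty$. By (16),
$$\chi(s)\le\chi(r)+(3s)^dg(r)\lesssim(s/r)^d\chi(r)\qquad(s\ge r).$$
Hence $t\chi(\xi)\lesssim1$: compare with $r=\xi-1$ if $\xi>1$, and use $\chi(1)\le3^d$ otherwise. For $s\ge\xi$ it follows that
$$t\chi(s)\lesssim(s/\xi)^d,\qquad tg(s)\lesssim(\xi/s)^a\,\xi^{-d}.$$
The Cauchy–Schwarz inequality also gives $1\le(t\chi(\xi))^2\le(3\xi)^dt^2B(\xi)$, so $\xi^{-d}\lesssim t^2B(\xi)$. For every integer $N\ge1$ we therefore have
$$T(N\xi)\lesssim\xi^{-d}\sum_{k\ge0}(2^kN)^{-a}\big(1+\ln(2^kN)\big)\lesssim N^{-a/2}\,t^2B(\xi),$$
$$t^2B(N\xi)\le t^2B(\xi)+tg(\xi)\cdot t\chi(N\xi)\lesssim N^d\,t^2B(\xi).$$

Taking $r=\xi$ in (12) and (13) now shows that $R\asymp t^2B(\xi)$. For $t\le1/2$, taking $r=N\xi$ in (15) shows that
$$\bar H^{(n)}-h\lesssim\big(N^{d+1}\xi/n+N^{-a/2}\big)R .$$
For $n\ge\xi$ we choose $N=\lfloor(n/\xi)^{1/(d+2)}\rfloor$. This proves the following.

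**Theorem 3.** *For a ferromagnetic source satisfying (16), and every $\varepsilon\in[0,1/2)$,*
$$\ln2-h\asymp\theta^4B(\xi).$$
*If also $\theta^2\le1/2$ and $n\ge\xi$, then*
$$0\le H^{(n)}-h\le\bar H^{(n)}-h\lesssim(\xi/n)^{\delta}\,(\ln2-h). \tag{17}$$
*The exponent $\delta>0$ and the implied constants depend only on $d,K,a$.*

For example, let $G(x)\asymp|x|^{-a}$ with $0<a\le d/2$. Then $\xi\asymp\theta^{-2/(d-a)}$, and as $\theta\to0$,
$$R\asymp\theta^{2d/(d-a)}\quad(a<d/2),\qquad R\asymp\theta^4\ln(1/\theta)\quad(a=d/2). \tag{18}$$
For $a<d/2$, the first bound in (14) gives
$$\ln2-H^{(n)}\lesssim(n/\xi)^{d-2a}R. \tag{19}$$
So in this range a window of order $\xi$ is both necessary and sufficient to capture a fixed fraction of the redundancy.

### The critical Ising source

Let $X$ be the free-boundary Gibbs state of the nearest-neighbour Ising model at its critical temperature. We use the following known facts.

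(a) For $d\ge3$, one has $G(x)\lesssim|x|^{2-d}$, and $G(x)\ge G(y)$ whenever $|y|\ge d|x|$. Moreover $(1+\chi(s))/s^2\lesssim(1+\chi(r))/r^2$ for $1\le r\le s$. These are the infrared bound, the Messager–Miracle-Solé inequality and the sliding-scale infrared bound; see [19].

(b) For $d=3,4$, one has $B(\infty)=\infty$ [20].

(c) For $d=2$, one has $G(x)\asymp|x|^{-1/4}$. The mean central spin in a box of radius $r$ with plus boundary condition is $O(r^{-1/8})$. For distinct $y_1,\dots,y_k\in\mathbb R^2$, the quantity $n^{k/8}\,\mathbb E\prod_lX_{\lceil ny_l\rceil}$ converges as $n\to\infty$ [21, 22, 23].

**Dimensions three and higher.** By (a), $g(s)$ is at most the average of $G$ over $|x|\le s/d$. Since $\chi(1)>0$,
$$g(s)\lesssim\frac{1+\chi(s)}{s^d}\lesssim\Big(\frac rs\Big)^{d-2}\frac{\chi(r)}{r^d}.$$
So the source is regular, and Theorem 3 applies.

The infrared bound also gives $\chi(s)\lesssim s^2$ and $T(\lfloor1/\theta\rfloor)\lesssim\theta^d$. By (12),
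$$R\le\tfrac12\kappa_0\theta^4B(1/\theta)+O(\theta^d).$$
This is $O(\theta^3)$ for $d=3$, and $O(\theta^4\ln(1/\theta))$ for $d=4$.

For $d=4$, use (13) with $r=\lfloor\eta/\theta\rfloor$, where $\eta\in(0,1)$ is fixed. Then $t\chi(2r)\lesssim\eta^2$, and $B(1/\theta)-B(r)$ stays bounded as $\theta\to0$. On the other hand $B(1/\theta)\to\infty$ by (b). Letting $\eta\to0$ gives $R\sim\frac14\theta^4B(1/\theta)$. For $d\ge5$, $B(\infty)$ is finite and the same formula follows from Theorem 2.

**Dimension two.** By (c) and (18), $\xi\asymp\theta^{-8/7}$ and $R\asymp\theta^{16/7}$. We show that $R/\theta^{16/7}$ converges.

Fix a large $N$, and put $n=\lfloor N\theta^{-8/7}\rfloor$ and $V=\{1,\dots,n\}^2$. The density of $Z_V$ with respect to independent fair signs $z_x$ is
$$L=\sum_{I\subset V}\theta^{|I|}\,\mathbb E\Big[\prod_{x\in I}X_x\Big]\prod_{x\in I}z_x ,$$
and $D_V=\mathbb E_z[L\ln L]$. For $y\in(0,1]^{2k}$ define
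$$F_{n,k}(y)=n^{k/8}\,\mathbb E\prod_{l=1}^kX_{\lceil ny_l\rceil}$$
when these $k$ sites are distinct, and $F_{n,k}(y)=0$ otherwise. The part of $L$ of degree $k$ is
$$\frac{(\theta n^{7/8})^k}{k!}\;n^{-k}\sum_{x_1,\dots,x_k\in V}F_{n,k}(x/n)\,z_{x_1}\cdots z_{x_k}.$$
It vanishes for odd $k$, and its second moment is $(\theta n^{7/8})^{2k}\|F_{n,k}\|_2^2/k!$. Note that $\theta n^{7/8}\to N^{7/8}$.

For $k\ge2$, let $\rho_l$ be the distance from $y_l$ to the nearest other point. Surround the sites by separated boxes with radii proportional to $n\rho_l$, and fix all spins outside these boxes to be plus. Griffiths' inequality and (c) give
$$0\le F_{n,k}(y)\le K_1^k\prod_l\rho_l^{-1/8}.$$

For almost every $y$, the map sending each point to its nearest neighbour has only cycles of length two. There are at most $k^k$ such maps. For each of them, bound the integral of $\prod_l\rho_l^{-1/2}$ by integrating out the leaves one at a time. Each leaf contributes a bounded factor, and each remaining cycle contributes $\iint|y-y'|^{-1}<\infty$. By the Cauchy–Schwarz inequality,
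$$\int\prod_l\rho_l^{-1/4}\le\Big(\int\prod_l\rho_l^{-1/2}\Big)^{1/2}\le K_2^k\,k^{k/2}.$$

Hence the second moments of the homogeneous parts of $L$ are bounded, uniformly in $\theta$, by a summable sequence. By (c) and dominated convergence, each $F_{n,k}$ converges in $L^2$.

Approximate the limiting kernels by linear combinations of indicators of products of pairwise disjoint squares. For any prescribed $L^2$ error and all sufficiently small $\theta$, this approximates $L$ by one fixed polynomial in finitely many normalized sums of the $z_x$ over squares. The central limit theorem then shows that $L$ converges in law, as in [16]. Since $\mathbb E_zL^2$ is bounded, $L\ln L$ is uniformly integrable, and $D_V$ converges.

Finally,
$$R=\frac{D_V}{n^2}+\big(\bar H^{(n)}-h\big).$$
After division by $\theta^{16/7}$, the first term converges. By (17), the second is nonnegative and $O(N^{-\delta})$, uniformly in small $\theta$. As $N$ is arbitrary, $R/\theta^{16/7}$ converges.

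**Theorem 4.** *For the critical nearest-neighbour Ising source, the following hold as $\theta=1-2\varepsilon$ decreases to $0$.*

1. *If $d=2$, then $\ln2-h\sim c\,\theta^{16/7}$ for a constant $c\in(0,\infty)$. The ratio $(\ln2-H^{(n)})/(\ln2-h)$ tends to $0$ if $n\theta^{8/7}\to0$, and to $1$ if $n\theta^{8/7}\to\infty$.*
2. *If $d=3$, then $\ln2-h\asymp\theta^4B(\xi)$. This quantity is $O(\theta^3)$, and its ratio to $\theta^4$ tends to infinity.*
3. *If $d\ge4$, then $\ln2-h\sim\frac14\theta^4B(1/\theta)$.*

*For $d=2,3,4$, the function $\varepsilon\mapsto h$ on $(0,1)$ is not of class $C^4$ near $1/2$.*

The statement about windows follows from (17) and (19). For the last assertion, note that $R$ is even in $\theta$ and is $o(\theta^2)$. If it were $C^4$, it would be $O(\theta^4)$. This contradicts Theorem 2, because $B(\infty)=\infty$ in these dimensions.

## Conclusion

For a stationary zero-field ferromagnetic source in binary symmetric noise, whose output has spectral density $f$, the entropy rate satisfies
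$$\ln2-\kappa\int f\ln f\ \le\ h\ \le\ \ln2-\varphi\Big(\sqrt{1-e^{\int\ln f}}\Big).$$
The pair correlation also bounds the error of the approximating sequence, by (14) and (15). Whenever these bounds tend to zero, they give a stopping rule of the kind sought in [2] without any contraction of the filter. Under (16), the redundancy is determined up to constant factors. For the critical planar model it follows a power law with exponent $16/7$, so the analyticity known for positive finite chains does not extend to hidden Markov fields.

We have not treated external fields or evaluated the planar constant $c$. We also do not know whether $\ln2-h$ is bounded by a universal multiple of $1-\exp\int\ln f$ for all ferromagnetic sources.

## References

[1] D. Blackwell. The entropy of functions of finite-state Markov chains. Trans. First Prague Conf. Information Theory, 1957.

[2] S.-P. Chen, J. Li, M. Zhou. Low and upper bound of approximate sequence for the entropy rate of binary hidden Markov processes. arXiv:1112.6231.

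[3] J. J. Birch. Approximations for the entropy for functions of Markov chains. Ann. Math. Statist. 33, 1962.

[4] N. F. Travers. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. arXiv:1211.6181.

[5] G. Han, B. Marcus. Analyticity of entropy rate of hidden Markov chains. IEEE Trans. Inform. Theory 52, 2006.

[6] E. Ordentlich, T. Weissman. New bounds on the entropy rate of hidden Markov processes. IEEE Information Theory Workshop, 2004. H. D. Pfister. The capacity of finite-state channels in the high-noise regime. arXiv:1001.1214.

[7] A. Samorodnitsky. On the entropy of a noisy function. IEEE Trans. Inform. Theory 62, 2016. O. Ordentlich. Novel lower bounds on the entropy rate of binary hidden Markov processes. IEEE ISIT, 2016.

[8] B. Marcus, R. Pavlov. Computing bounds for entropy of stationary $\mathbb Z^d$ Markov random fields. arXiv:1204.2612.

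[9] P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. arXiv:1401.6450.

[10] Y. Zhang, S. Gopalakrishnan. Conditional mutual information and information-theoretic phases of decohered Gibbs states, arXiv:2502.13210; Stability of mixed-state phases under weak decoherence, arXiv:2511.01976.

[11] W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab. 10, 2000.

[12] J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. Probab. Theory Related Fields 186, 2023.

[13] A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications 19, 2008.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields 176, 2020. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inform. Theory 68, 2022.

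[15] R. Bauerschmidt, B. Dagallier. Log-Sobolev inequality for near critical Ising models. Comm. Pure Appl. Math. 77, 2024.

[16] F. Caravenna, R. Sun, N. Zygouras. Polynomial chaos and scaling limits of disordered systems. J. Eur. Math. Soc. 19, 2017.

[17] J. Ding, F. Huang, A. Xia. A phase transition and critical phenomenon for the two-dimensional random field Ising model. Preprint, 2023.

[18] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. Acta Math. 99, 1958.

[19] M. Aizenman, H. Duminil-Copin. Marginal triviality of the scaling limits of critical 4D Ising and $\phi^4_4$ models. Ann. of Math. 194, 2021.

[20] H. Duminil-Copin, R. Panis. New lower bounds for the (near) critical Ising and $\varphi^4$ models' two-point functions. Comm. Math. Phys. 406, 2025.

[21] B. M. McCoy, T. T. Wu. The Two-Dimensional Ising Model. Harvard University Press, 1973.

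[22] D. Chelkak, C. Hongler, K. Izyurov. Conformal invariance of spin correlations in the planar Ising model. Ann. of Math. 181, 2015.

[23] J. Dubédat. Exact bosonization of the Ising model. Preprint, 2011.
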